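# Private Learning in One Pass and Optimally Few Rounds, Without Sampling or Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider differentially private stochastic convex optimization when each record can be consulted only once, and privacy may not rely on sampling, shuffling or convexity. Take $n$ records, dimension $p$, and Lipschitz $M$-smooth losses, where $M=\infty$ is allowed. For every $R$, we give an algorithm that makes $R$ rounds of gradient or proximal queries and has excess population risk
$$\widetilde O\left(\min\left\{\frac{M}{R^2},\frac1R\right\}+\frac1{\sqrt n}+\frac{\sqrt{p\ln(1/\delta)}}{\varepsilon n}\right).$$
In high dimension the first two terms are necessary without privacy, and the third is necessary with unlimited computation. Sampling, shuffling and extra epochs can therefore gain only logarithmic factors there, whatever the budget of rounds.

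The result rests on a new analysis of DP-FTRL with momentum. Once the tree nodes are reweighted by factors between $1/2$ and $1$, the privacy noise obeys an exact time-reversal identity. The last iterate then has optimal risk, up to logarithms, on non-smooth losses with one subgradient per record.

## 1 Introduction

Differentially private SGD (DP-SGD) owes much of its efficiency to the secret random choice of its minibatches. A federated system usually cannot make that choice. Devices appear when they are available, many appear only once, and each round of communication is slow.

Kairouz et al. [14] designed DP-FTRL for this setting. It releases gradient sums through tree aggregation, and it is private for any data order and any loss. They asked whether a method of this kind can compete with DP-SGD in privacy, utility and computation at once.

**What is known:** The privacy term in the risk bound of [14] is about $p^{1/4}/\sqrt{\varepsilon n}$, the square root of the optimal term. They left open whether DP-FTRL can be optimal for all convex losses in a single pass. They also found that momentum helps in experiments, but proved no utility guarantee for it.

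Later single-pass methods reach the optimal risk without using convexity for privacy, but only for $O(1)$-smooth losses [6, 23]. The best of them needs $\sqrt n$ rounds on constrained problems, where $n^{1/4}$ suffice without privacy. Methods that attain the non-private number of rounds in general revisit each record polynomially many times [12]. We give a positive answer to the following question.

*Can a private learner that sees each record once match both the risk of the best private algorithm and the number of rounds of the best non-private one?*

### 1.1 Problem Formulation

Records $d_1,\dots,d_n$ arrive in a stream. The loss $\ell(\theta;d)$ is defined for all $\theta\in\mathbb R^p$. The model set $\mathcal C$ is closed and convex, contains $0$, and lies in the ball of radius $\mu$. Norms are Euclidean, and $\nabla\ell$ is a measurable choice of subgradient.

**Rounds and passes:** In one *round*, a trusted server takes the next several records and sends query points to each. The points may differ between records. Each record returns one vector. In a *single pass*, no record is used twice. A *proximal query* returns $\arg\min_x\{\ell(x;d)+\frac{M'}2\|x-\theta\|^2\}$ for given $\theta$ and $M'$.

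**Privacy:** As in [14], two streams are neighbors if one record is replaced by a null record, whose message is always zero.

**Definition 1.1 (zCDP [3]).** An algorithm is $\rho$-zCDP if, for all neighbors and all $a>1$, the Rényi divergence of order $a$ between its outputs is at most $a\rho$ in both directions.

For $\varepsilon\le\ln(1/\delta)$, the choice $\rho=\varepsilon^2/(9\ln(1/\delta))$ implies $(\varepsilon,\delta)$-differential privacy [3]. Our privacy guarantees cover every query point. They hold for arbitrary losses and for any publicly known order of the records.

**Excess risk minimization:** For utility, the records are i.i.d. from a distribution $\tau$. Let $F(\theta)=\mathbb E_{d\sim\tau}\ell(\theta;d)$ and $\mathsf{PopRisk}(\theta)=F(\theta)-\min_{\mathcal C}F$. Put
$$\alpha=\frac1{\sqrt n}+\frac{\sqrt p}{n\sqrt\rho}.$$
For convex $L$-Lipschitz losses, $\varepsilon\le1$ and polynomially small $\delta$, the minimax private risk has order $L\mu\min\{\alpha,1\}$. Linear losses already force this [2]. Throughout, $\widetilde O$ hides a fixed power of $\log n$.

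### 1.2 Our Contributions

**The three-way trade-off:** Our main result is that the cost of privacy is additive and, up to logarithms, independent of the number of rounds.

**Theorem 1.2 (Main result).** *Let the losses be convex, $L$-Lipschitz and $M$-smooth, with $M\in(0,\infty]$. For all $n,p,R\ge1$ and $\rho>0$, there is a single-pass $\rho$-zCDP algorithm with at most $R$ rounds whose output $\widehat\theta\in\mathcal C$ satisfies*
$$\mathbb E\,\mathsf{PopRisk}(\widehat\theta)=\widetilde O\left(\min\left\{\frac{M\mu^2}{R^2},\frac{L\mu}{R}\right\}+L\mu\alpha\right).$$
*Each record answers at most two gradient queries if $M\mu\le LR$, and at most two proximal queries otherwise.*

Section 5.3 shows that this is tight in high dimension. Choquette-Choo, Ganesh and Thakurta [6] asked whether $n^{1/4}$ rounds suffice with constraints, and what can be done in one pass without $O(1)$-smoothness. Theorem 1.2 answers both, up to logarithms, for losses defined on all of $\mathbb R^p$.

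**Table 1.** Algorithms with optimal risk up to logarithms, for $L=\mu=\rho=1$ and $p=n$. Logarithms are omitted.

| Algorithm | Smoothness | Queries | Rounds | Single pass | Privacy needs convexity |
|---|---|---|---|---|---|
| [11] | $M\le\sqrt n$ | $n$ | $n$ | yes | yes |
| [23] | $O(1)$ | $2n$ | $n$ | yes | no |
| [6] | $O(1)$ | $2n$ | $\sqrt n$ ($n^{1/4}$ if unconstrained) | yes | no |
| [12] | $O(1)$ | $n^{9/8}$ | $n^{1/4}$ | no | no |
| [12] | $M=\sqrt n$ | $n^{11/8}$ | $\sqrt n$ | no | no |
| [4] | none | $n^{4/3}$ | – | no | yes |
| **Theorem 4.3** | none | $n$ | $n$ | yes | no |
| **Theorem 1.2** | $1\le M\le\sqrt n$ | $2n$ | $\sqrt M\,n^{1/4}$ | yes | no |
| **Theorem 1.2** | none | $2n$ proximal | $\sqrt n$ | yes | no |

**DP-FTRL with momentum:** Our basic algorithm uses the noisy tree of [14] unchanged and alters only its post-processing. It has optimal risk up to logarithms for all convex losses (Theorem 4.3). This answers the open question of [14] for a variant of their momentum method.

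**Regret guarantees:** Over $N$ steps, noise of norm $b$ contributes $NLb$ to the regret analysis of [14]. We replace this by $O(b^2\log N)$ whenever each gradient depends on the past only through the momentum buffer (Theorem 4.2). The bound needs neither convexity nor continuity, and it tolerates errors in the tree nodes.

**Sources of the techniques:** Our condition on the noise is a discrete fluctuation–dissipation relation [16]. Lemma 4.1 is a form of the Jarzynski–Crooks identity [13, 7], which is known for Langevin equations with memory [20]. Evaluating gradients at a running average is due to [19, 8]. Private sums of gradient differences appear in [23, 6], and parallel Picard iteration appears in work on sampling [21].

Appendix A discusses other work, including a claimed lower bound that conflicts with Theorem 4.3.

## 2 Background

**Gaussian mechanism:** Suppose that an algorithm adaptively releases vectors with independent noise $\mathcal N(0,\sigma_k^2\mathbb I)$. Suppose also that, given the earlier releases, nulling a particular record moves the mean of release $k$ by at most $\Delta_k$. If $\sum_k\Delta_k^2/(2\sigma_k^2)\le\rho$ for each record, then the releases are $\rho$-zCDP [3].

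**Tree-based aggregation [10, 5]:** For a horizon $N$, let $H=\lceil\lg(N+1)\rceil$. Take the complete binary tree with leaves $1,\dots,2^H$, and identify each node with its set of leaves. Leaves have height $0$.

Each $u\in[N]$ is the last leaf of exactly one left child. Call that node $I_u$, and call its height $h(u)$. Each leaf lies in at most $H$ of these nodes. After step $u$, the mechanism releases
$$y_u=\sum_{i\in I_u}\nabla_i+\xi_u,\qquad \xi_u\sim\mathcal N(0,\sigma^2\mathbb I).\tag{1}$$

Consider the right children on the path from the root to leaf $t$. Their left siblings partition $\{1,\dots,t-1\}$. We write these siblings as $I_u$ for $u\in P(t)$. The usual estimate of $\sum_{i<t}\nabla_i$ is $\sum_{u\in P(t)}y_u$.

## 3 Balanced Follow-The-Regularized-Leader

### 3.1 Algorithm Description

Set
$$T=H\sigma^2,\qquad c_h=\frac{H}{H+h}\quad(0\le h\le H),\qquad c_{H+1}=0.$$
For each node $U$ of height $h$, draw an independent centered Gaussian vector $\eta_U$. Its variance per coordinate is $T(c_h-c_{h+1})$, reduced by $c_{h+1}^2\sigma^2$ if $U$ is a right child. This is nonnegative, because $T(c_h-c_{h+1})=c_hc_{h+1}\sigma^2$ for $h<H$.

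Also draw $v_0\sim\mathcal N(0,T\mathbb I)$. We call $v_0$ and the $\eta_U$ the *public noise*, since privacy does not depend on hiding them. Define
$$s_t=\sum_{u\in P(t)}c_{h(u)+1}\,y_u+\sum_{U\ni t}\eta_U,\qquad v_t=v_{t-1}+s_t,\qquad \theta_t=-\frac{v_t}{\lambda t}.\tag{2}$$
The model $\theta_t$ minimizes $\langle v_t,\theta\rangle+\frac{\lambda t}2\|\theta\|^2$. It depends only on the public noise and $y_1,\dots,y_{t-1}$.

> **Algorithm 1: Balanced DP-FTRL**
>
> **Input:** steps $N\le n$, regularization $\lambda$, clipping norm $L$, privacy level $\rho$.
>
> Set $q=\lfloor n/N\rfloor$ and $\sigma^2=HL^2/(2\rho q^2)$. For $t=1,\dots,N$:
>
> 1. Compute $\theta_t$ by (2) and output it.
> 2. Let $\nabla_t$ be the average of $\mathsf{clip}(\nabla\ell(\theta_t;d),L)$ over the next $q$ records.
> 3. Release $y_t$ as in (1).

Here $\mathsf{clip}(\cdot,L)$ projects onto the ball of radius $L$. Algorithm 1 is the momentum method of [14] with momentum one, a growing regularizer, and the estimator (2). It stores $O(\log N)$ vectors.

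**Theorem 3.1 (Privacy guarantee).** *Algorithm 1 is $\rho$-zCDP.*

### 3.2 Comparing the Noise with the Response to Gradients

Boldface denotes a sequence of $N$ vectors. An $N\times N$ matrix acts on its time index.

**Lemma 3.2 (Balance).** *Under (1) and (2), $\mathbf s=A\boldsymbol\nabla+\mathbf b$, where $A$ is strictly lower triangular with entries in $[0,1]$. The noise $\mathbf b$ has law $\mathcal N(0,\Sigma\otimes\mathbb I)$, where*
$$\Sigma=T\,(I+A+A^\top)\succ0.\tag{3}$$

For an unbiased estimate of the prefix sums, $I+A+A^\top$ is the all-ones matrix. No full-rank noise can then satisfy (3). The weights $c_h$ make the matrix full rank, while the noise variance stays at $H\sigma^2$, the worst-case variance of the usual estimator.

## 4 Regret and Population Risk Guarantees

### 4.1 Regret When Gradients Depend on the Momentum Buffer

In this subsection $g_1,\dots,g_N:\mathbb R^p\to\mathbb R^p$ are arbitrary fixed Borel maps with $\|g_t\|\le L$.

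**Lemma 4.1 (Time reversal).** *Let $A$ be any strictly lower triangular matrix satisfying (3), and let $\mathbf b\sim\mathcal N(0,\Sigma\otimes\mathbb I)$. Let $v_0$ be independent of $\mathbf b$, with a positive density $\nu_0$. Define*
$$s_t=\sum_{i<t}A_{ti}\,g_i(v_i)+b_t,\qquad v_t=v_{t-1}+s_t,\qquad W=\sum_{t=1}^N\Big(\langle s_t,g_t(v_t)\rangle+\tfrac12\|g_t(v_t)\|^2\Big).$$
*Then, for every probability density $\nu$ on $\mathbb R^p$,*
$$\mathbb E\left[e^{-W/T}\,\frac{\nu(v_N)}{\nu_0(v_0)}\right]=1.$$

The gradients may correlate strongly with the noise at any one step. The identity bounds the total effect by $T$ times the growth in entropy of the single vector $v_t$. Because it controls an exponential moment, it also applies to nearby processes.

**Theorem 4.2 (Regret guarantee).** *Define $s_t$ and $v_t$ by (2), with node values*
$$y_u=\sum_{i\in I_u}g_i(v_i)+e_u+\xi_u.$$
*Assume that $\xi_u\sim\mathcal N(0,\sigma^2\mathbb I)$ is independent of the tuple formed by the public noise, $e_1,\dots,e_u$ and $\xi_1,\dots,\xi_{u-1}$. Let $\mathcal E=\sum_u\mathbb E\|e_u\|^2<\infty$. Then, for every $w\in\mathbb R^p$,*
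$$\mathbb E\sum_{t=1}^N\langle g_t(v_t),-s_t-w\rangle\le\|w\|^2+NL^2+H\mathcal E+2pH^2\sigma^2.$$

For $w=\lambda\theta^*$, the sum is $\lambda$ times the linearized regret of the FTRL points $-s_t/\lambda$ against $\theta^*$.

### 4.2 Excess Risk via Online-to-Batch Conversion

**Theorem 4.3 (Population risk).** *Assume that $\|\nabla\ell\|\le L$, that $F$ is convex, and that $\mathbb E_d\nabla\ell(\theta;d)\in\partial F(\theta)$. For a suitable $\lambda$, Algorithm 1 satisfies, for every $\|\theta^*\|\le\mu$,*
$$\mathbb EF(\theta_N)-F(\theta^*)\le L\mu\left(\frac3{\sqrt N}+\frac{5H^{3/2}\sqrt p}{n\sqrt\rho}\right).$$

Taking $N=\lceil\alpha^{-2}\rceil$ gives the optimal risk up to a factor $O(\log^{3/2}(2+1/\alpha))$. The individual losses need not be convex.

To obtain a model in $\mathcal C$, add $L\operatorname{dist}(\theta,\mathcal C)$ to the loss and project $\theta_N$ onto $\mathcal C$. This doubles $L$. It is valid because $F(\Pi_{\mathcal C}\theta)\le F(\theta)+L\operatorname{dist}(\theta,\mathcal C)$.

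## 5 Reducing the Number of Rounds

The gradient step in Nesterov's method would destroy the reversibility behind Lemma 4.1. We instead keep the trajectory of Algorithm 1 with batch size one, and compute many of its steps at once.

### 5.1 Algorithm Description

The server guesses the models for a block of steps and queries them in parallel. It then recomputes the models from the noisy tree and repeats. Each repetition uses new records, which report only the change in gradient between two guesses. As the guesses converge, the clipping norm and the noise shrink geometrically.

Fix an integer $\kappa\ge1$. Cut $[N]$ into consecutive blocks, where a block starting at $t_0$ ends at $\min\{N,t_0+\lfloor t_0/\kappa\rfloor\}$. Set
$$L_j=2^{2-j}L,\qquad \sigma_j^2=\frac{HL_j^2}{2\rho},\qquad \sigma^2=\sum_{j=0}^H\sigma_j^2\le\frac{11HL^2}{\rho}.$$
The public noise is drawn once, using this $\sigma$. The vectors $\xi_{u,j}\sim\mathcal N(0,\sigma_j^2\mathbb I)$ below are independent.

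> **Algorithm 2: Parallel balanced DP-FTRL**
>
> For each block $\mathcal B$ in order, set $\theta_t^0=0$ for $t\in\mathcal B$. Run the following round for $j=0,\dots,H$.
>
> 1. For each $t\in\mathcal B$, a new record $d_{t,j}$ returns
> $$m_{t,j}=\mathsf{clip}\big(\nabla\ell(\theta_t^j;d_{t,j})-\nabla\ell(\theta_t^{j-1};d_{t,j}),\,L_j\big).$$
> The second gradient is omitted when $j=0$.
> 2. For each $u\in\mathcal B$, release
> $$y_u^j=y_u^{j-1}+\sum_{i\in I_u\cap\mathcal B}m_{i,j}+\xi_{u,j}.$$
> The starting value $y_u^{-1}=\sum_{i\in I_u\setminus\mathcal B}m_i$ is not released.
> 3. Compute $\theta_t^{j+1}$ for $t\in\mathcal B$ by (2). Use $y_u^j$ for $u\in\mathcal B$, and the final values $y_u$ for earlier blocks.
>
> Close the block by setting $m_t=\sum_{j=0}^Hm_{t,j}$, $\ y_t=y_t^H$ and $\theta_t=\theta_t^{H+1}$ for $t\in\mathcal B$.

### 5.2 Privacy and Risk Guarantees

**Theorem 5.1 (Privacy and cost).** *Algorithm 2 is $\rho$-zCDP. It uses $N(H+1)$ records, once each, in at most $\kappa H(H+1)$ rounds.*

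**Theorem 5.2 (Population risk).** *Assume that each loss is $L$-Lipschitz and $M$-smooth, and that $F$ is convex. Set*
$$\alpha_N=\frac H{\sqrt N}+\frac{H\sigma\sqrt p}{LN},\qquad \lambda=N\left(\frac{12L\alpha_N}{\mu}+\frac{2M}{\kappa^2}+\frac{2M\alpha_N}{\kappa}\right).$$
*Then Algorithm 2 satisfies, for every $\|\theta^*\|\le\mu$,*
$$\mathbb EF(\theta_N)-F(\theta^*)\le\frac{2M\mu^2}{\kappa^2}+\left(23+\frac{2M\mu}{L\kappa}\right)L\mu\alpha_N.$$

Appendix D.3 derives Theorem 1.2 from this bound. It uses two classical reductions: Moreau envelopes for non-smooth losses, and the method of multipliers for constraints.

### 5.3 Optimality

The next bound uses the chain construction of Woodworth et al. [22]. We include a proof because we need the dimension to depend only logarithmically on the number of queries. Otherwise the private rate would be vacuous.

**Proposition 5.3 (Lower bound on rounds).** *Let $\mathcal C$ be the ball of radius $\mu$, and let $\Gamma\ge1$. Consider any randomized algorithm, private or not, that makes $R$ rounds of at most $Q$ value, gradient or proximal queries at points of norm at most $\Gamma\mu$. Suppose that $p\ge C\,\Gamma^2R^3\ln(2RQ)$ for a universal constant $C$. Then some distribution over convex, $L$-Lipschitz, $M$-smooth losses forces expected excess risk $\Omega(\min\{M\mu^2/R^2,\,L\mu/R\})$.*

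For $\alpha\le1$, equation (2) and the choice of $\lambda$ show that our queries have norm $\widetilde O(\mu/\alpha)$ with high probability. The first term of Theorem 1.2 matters only when $R\le1/\alpha$. Together with [2], the proposition thus shows that Theorem 1.2 is tight up to logarithms for all $R$ and $M$, once $p\ge\alpha^{-5}\,\mathrm{polylog}(n)$. The competing algorithms may sample, shuffle and reuse records, with polynomially many queries of that norm.

## 6 Conclusion

For convex learning in high dimension, one pass without amplification attains the best trade-off among privacy, risk and rounds, up to logarithms. The main ingredient is to match the covariance of the noise to the algorithm's response to gradients.

We have not optimized the logarithms in Theorem 1.2, and we make no empirical claims. Two questions remain. Can proximal queries be avoided when $M\mu/L\gg1/\alpha$, while keeping the number of rounds optimal among gradient methods? Which matrices satisfying (3) give the best constants?

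## Appendix A: Other Related Work

For non-smooth losses, the algorithms of [1, 17, 4] reach the optimal risk with a superlinear number of gradients in the worst case. Matrix mechanisms [9, 15] tune the noise correlation to reduce a quadratic measure of error. Condition (3) is a different requirement. Privacy noise is treated as thermal noise in [24], where it is independent across steps and privacy uses sampling.

Menart and Nikolov [18, Theorem 1] state that, in high dimension, risk $\alpha$ requires $\Omega(\sqrt p/\alpha^2)$ gradients if the optimizer sees only $1$-zCDP messages about minibatches. Each tree node is such a message, and recomputing its gradients costs a factor $H$. Theorem 4.3 is therefore incompatible with their statement.

We believe that the statement is in error, and we sketch an independent reason. The hard family displayed in their introduction is
$$\max\Big\{\max_k|\langle\theta,x_k\rangle-\alpha|,\ \|\Pi_V\theta\|\Big\},$$
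where $V$ is orthogonal to the $x_k$. For orthonormal $x_k$, the gradient at a tiny Gaussian point is $-x_k$ with $k$ uniform. One rescaled noisy average of $O(\sqrt p/\alpha)$ such gradients gives approximately $\alpha\sum_kx_k$, plus Gaussian noise of small constant norm. Then $O(\log(1/\alpha))$ noisy gradient steps with batch size $O(\sqrt p)$ remove the component in $V$. None of our proofs uses this sketch.

## Appendix B: Missing Details from Section 3

### B.1 Proof of Theorem 3.1

Fix the public noise. Every query point is a function of earlier releases. Given those releases, nulling a record changes only its own message. It therefore moves at most $H$ node means, each by at most $L/q$. The total cost is $HL^2/(2q^2\sigma^2)=\rho$. ∎

### B.2 Proof of Lemma 3.2

Let $k(i,t)$ be the height of the lowest common ancestor of leaves $i$ and $t$. For $i<t$, the node $I_u$ with $u\in P(t)$ that contains $i$ is the left child of this ancestor. Hence $A_{ti}=c_{k(i,t)}$.

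Assign the noise $c_{h(u)+1}\xi_u$ to the right sibling of $I_u$. Each node of height $h$ that meets $[N]$ now carries independent noise of variance $T(c_h-c_{h+1})$. The vector $b_t$ is the sum of these noises along the path to $t$. Therefore
$$\Sigma_{ti}=\sum_{h=k(i,t)}^HT(c_h-c_{h+1})=Tc_{k(i,t)}.$$
Since $c_0=1$, this equals the $(t,i)$ entry of $T(I+A+A^\top)$. The independent noise at the leaves makes $\Sigma$ positive definite. ∎

## Appendix C: Missing Details from Section 4

### C.1 Proof of Lemma 4.1

We use one fact twice. Suppose that a map adds to each block of a vector a Borel function of the preceding blocks, in some fixed ordering of the blocks. Then the map is a bijection, and it preserves Lebesgue measure by Fubini's theorem.

Let $\varphi$ be the density of $\mathbf b$. Regard $\mathbf g=(g_t(v_t))_t$ as a function of $(v_0,\mathbf s)$. For fixed $v_0$, block $t$ of $A\mathbf g$ depends only on $s_1,\dots,s_{t-1}$. So $(v_0,\mathbf s)$ has density $\nu_0(v_0)\,\varphi(\mathbf s-A\mathbf g)$.

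By (3),
$$\mathbf s+(I+A^\top)\mathbf g=(\mathbf s-A\mathbf g)+\frac{\Sigma\mathbf g}T,\qquad \frac{\langle\mathbf g,\Sigma\mathbf g\rangle}{2T}=\langle A\mathbf g,\mathbf g\rangle+\tfrac12\|\mathbf g\|^2.$$
Expanding the Gaussian exponent gives
$$\frac{\varphi(\mathbf s+(I+A^\top)\mathbf g)}{\varphi(\mathbf s-A\mathbf g)}=\exp\left(-\frac{\langle\mathbf s-A\mathbf g,\mathbf g\rangle}T-\frac{\langle\mathbf g,\Sigma\mathbf g\rangle}{2T^2}\right)=e^{-W/T}.$$
The expectation in the lemma thus equals
$$\iint\nu(v_N)\,\varphi\big(\mathbf s+(I+A^\top)\mathbf g\big)\,dv_0\,d\mathbf s.$$

Change variables from $v_0$ to $v_N=v_0+\sum_ts_t$, so that $v_t=v_N-\sum_{i>t}s_i$. For fixed $v_N$, block $t$ of $(I+A^\top)\mathbf g$ now depends only on $s_{t+1},\dots,s_N$. Hence the integral over $\mathbf s$ is one. The remaining integral is $\int\nu=1$. ∎

### C.2 Proof of Theorem 4.2

**Change of measure:** Let $\omega$ consist of the public noise and $y_1,\dots,y_N$, with $w$ added to the noise at the root. Applied to $\omega$, formula (2) produces $s_t'=s_t+w$ and $v_t'=v_t+tw$. Set $g_t'(x)=g_t(x-tw)$, so that $g_t'(v_t')=g_t(v_t)$.

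Let $\mathbb P$ be the law of $\omega$. Let $\mathbb P_0$ be the law of the public noise and node values in the process with maps $g_t'$, no shift at the root, and all $e_u=0$.

The root noise has variance $T/2$, so its shift contributes $\|w\|^2/T$ to $\mathrm{KL}(\mathbb P\|\mathbb P_0)$. Now condition on the public noise and $y_1,\dots,y_{u-1}$. Under $\mathbb P_0$, the value $y_u$ is Gaussian with variance $\sigma^2$. Under $\mathbb P$, it is a mixture of translates of that Gaussian by $e_u$. The chain rule and the convexity of relative entropy give
$$T\cdot\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\|w\|^2+\frac{T\mathcal E}{2\sigma^2}=\|w\|^2+\frac{H\mathcal E}2.$$

Let $W'$ be the quantity $W$ for the primed variables, and put $X=-W'/T+\ln\nu(v_N')-\ln\nu_0(v_0)$. This is a function of $\omega$. Lemmas 3.2 and 4.1 give $\mathbb E_{\mathbb P_0}e^X=1$. The Donsker–Varadhan inequality then gives $\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb P_0)$. Therefore
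$$\mathbb E\sum_t\langle g_t(v_t),-s_t-w\rangle\le\|w\|^2+\frac{H\mathcal E}2+\frac{NL^2}2+T\,\mathbb E\ln\frac{\nu_0(v_0)}{\nu(v_N+Nw)}.\tag{4}$$

**The entropy term:** We have $s_t=(A\mathbf g)_t+\sum_{u\in P(t)}c_{h(u)+1}e_u+b_t$ and $|P(t)|\le H$. Hence
$$(\mathbb E\|s_t\|^2)^{1/2}\le NL+\sqrt{H\mathcal E}+\sqrt{pT}.$$
Summing over $t$ and including $v_0$ gives
$$\mathbb E\|v_N\|^2\le3(N+1)^4(pT+L^2+H\mathcal E)=:p\varsigma^2.$$
Choose $\nu=\mathcal N(Nw,\varsigma^2\mathbb I)$. The last term of (4) is then at most
$$\frac{pT}2\ln\frac{\varsigma^2}T\le2pTH+\frac{L^2+H\mathcal E}2,$$
where we used $\ln(3(N+1)^4)\le4H$ and $\ln(1+x)\le x$. Substituting this and $T=H\sigma^2$ into (4) proves the theorem. ∎

### C.3 Proof of Theorem 4.3

Let $\bar g_t=\mathbb E_d\nabla\ell(\theta_t;d)$ and $\Delta_t=F(\theta_t)-F(\theta^*)$. As in [19, 8], convexity gives
$$t\Delta_t-(t-1)\Delta_{t-1}\le\langle\bar g_t,\ t\theta_t-(t-1)\theta_{t-1}-\theta^*\rangle.$$
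The vector $t\theta_t-(t-1)\theta_{t-1}$ equals $-s_t/\lambda$ for $t\ge2$. It equals $-(s_1+v_0)/\lambda$ for $t=1$. Summing over $t$ gives
$$\lambda N\Delta_N\le\sum_t\langle\bar g_t,-s_t-\lambda\theta^*\rangle+L\|v_0\|.\tag{5}$$

Batch $t$ is independent of $(\theta_t,s_t)$. We may therefore replace $\bar g_t$ by $\nabla_t$ in the expectation of (5). Conditionally on the whole data set, $\nabla_t$ is a fixed bounded function of $v_t$. So Theorem 4.2 applies with $w=\lambda\theta^*$ and $\mathcal E=0$. Since $L\,\mathbb E\|v_0\|\le L^2+pT$, we obtain
$$\mathbb E\Delta_N\le\frac{\lambda\mu^2}N+\frac{2NL^2+H\mathcal E+3pH^2\sigma^2}{\lambda N}.\tag{6}$$
We have kept $\mathcal E$ in (6) for later use.

Substitute $\mathcal E=0$ and the value of $\sigma$, use $qN\ge n/2$, and optimize $\lambda$. The result is
$$\mathbb E\Delta_N\le2L\mu\sqrt{\frac2N+\frac{6pH^3}{\rho n^2}},$$
which implies the claim. ∎

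## Appendix D: Missing Details from Section 5

### D.1 Proof of Theorem 5.1

The transcript is equivalent to the Gaussian releases $y_u^0$ and $y_u^j-y_u^{j-1}$ for $j\ge1$. Every query point is a function of the public noise and earlier releases.

The message $m_{i,j}$ enters exactly one release for each $u$ with $i\in I_u$. That release has noise level $\sigma_j$ if $u$ and $i$ lie in the same block, and $\sigma_0\ge\sigma_j$ otherwise. The total cost is at most $HL_j^2/(2\sigma_j^2)=\rho$.

Block $k$ starts at an index of at least $(1+1/\kappa)^{k-1}\ge2^{(k-1)/\kappa}$. Since $N<2^H$, there are at most $\kappa H$ blocks. Each block takes $H+1$ rounds, and each step uses $H+1$ records. ∎

### D.2 Proof of Theorem 5.2

**Ordering by steps:** We analyze the randomness in order of the step index $t$, which differs from the order of execution. Let $\mathcal F_t$ be generated by the public noise and by $d_{u,j},\xi_{u,j}$ for all $u\le t$ and all $j$.

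In (2), step $t$ uses only nodes $u<t$. By induction on $t$, every $\theta_t^j$ is $\mathcal F_{t-1}$-measurable and every $y_t^j$ is $\mathcal F_t$-measurable. In particular, the records of step $t$ are independent of all the guesses for step $t$, including guesses made after those records have left.

**The guesses converge:** For a step $i$ in block $\mathcal B$ and $1\le j\le H$, put
$$Z_{i,j}=\sum_{u\in P(i)\cap\mathcal B}c_{h(u)+1}\,\xi_{u,j}.$$
This is a centered isotropic Gaussian with variance at most $4^{-j}H\sigma^2$ per coordinate. By Gaussian concentration, except with probability $e^{-2H}$,
$$\|Z_{i,j}\|\le2^{-j}\sigma\sqrt H\,(\sqrt p+2\sqrt H)\le L_jN\alpha_N.\tag{7}$$
Let $\mathcal G_t\in\mathcal F_{t-1}$ be the event that (7) holds for all $i\le t$ and all $1\le j\le H$. Then $\Pr[\mathcal G_t^c]\le H2^He^{-2H}\le2^{-H}\le1/N$.

Let $t$ lie in a block starting at $t_0$, and let $1\le j\le H$. Passing from $y^{j-1}$ to $y^j$ leaves $s_i$ unchanged for $i\le t_0$. For $t_0<i\le t$, it changes $s_i$ by at most $(t-t_0)L_j+\|Z_{i,j}\|$, because the nodes indexed by $P(i)$ are disjoint. Also $t-t_0\le t/\kappa\le N/\kappa$. On $\mathcal G_t$ we therefore have
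$$\|\theta_t^{j+1}-\theta_t^j\|\le\frac{L_jN}\lambda\left(\frac1{\kappa^2}+\frac{\alpha_N}\kappa\right)\le\frac{L_{j+1}}M.\tag{8}$$

**The error in the nodes:** On $\mathcal G_t$, clipping is inactive at step $t$ whatever its records are. For $j\le1$ this follows from the Lipschitz bound. For $j\ge2$ it follows from (8) and smoothness.

The conditional means of the messages then telescope, so $\mathbb E[m_t\mid\mathcal F_{t-1}]=\nabla F(\theta_t^H)$ on $\mathcal G_t$. By (8), this vector is within $L_{H+1}\le2L/N$ of $\nabla F(\theta_t)$.

Write
$$m_t-\nabla F(\theta_t)=\zeta_t+\beta_t,\qquad \zeta_t=m_t-\mathbb E[m_t\mid\mathcal F_{t-1}].$$
We always have $\|m_t\|\le L+\sum_{j\ge1}L_j\le5L$. Hence
$$\mathbb E\|\zeta_t\|^2\le25L^2,\qquad \mathbb E\|\beta_t\|^2\le\frac{4L^2}{N^2}+\frac{36L^2}N\le\frac{40L^2}N.$$

The final node values have the form required by Theorem 4.2, with
$$g_t(v)=\nabla F\Big(-\frac v{\lambda t}\Big),\qquad e_u=\sum_{i\in I_u}(\zeta_i+\beta_i),\qquad \xi_u=\sum_{j=0}^H\xi_{u,j}.$$
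The independence hypothesis holds because $\xi_u$ is independent of $\mathcal F_{u-1}$ together with the records of step $u$. The $\zeta_i$ are martingale differences, so
$$\mathbb E\|e_u\|^2\le50L^2|I_u|+\frac{80L^2|I_u|^2}N\le130L^2|I_u|.$$
Since $\sum_u|I_u|\le NH$, we get $\mathcal E\le130L^2NH$.

**The risk:** Inequality (5) holds with $\bar g_t=g_t(v_t)$, so Theorem 4.2 gives (6). The numerator of the second term in (6) is at most $132L^2N^2\alpha_N^2$. Since $\lambda\ge12NL\alpha_N/\mu$, that term is at most $11L\mu\alpha_N$. Substituting $\lambda$ into the first term completes the proof. ∎

### D.3 Proof of Theorem 1.2

**Preliminary reductions:** Suppose that $M\mu>LR$. Replace each loss by its Moreau envelope with parameter $M'=LR/\mu$. The envelope is convex, $L$-Lipschitz and $M'$-smooth. It is uniformly within $L^2/(2M')=L\mu/(2R)$ of the loss, and its gradient costs one proximal query. We may thus assume that $M\mu\le LR$.

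Put
$$\Lambda=\lceil\lg(n+1)\rceil+1,\qquad N=\left\lfloor\frac n{2\Lambda^2}\right\rfloor,\qquad \kappa=\left\lfloor\frac R{\Lambda^3}\right\rfloor.$$
If $\alpha>1$ or $N=0$, output $0$. Its risk is at most $L\mu=\widetilde O(L\mu\alpha)$.

If $\kappa=0$, use one round to form a Gaussian-mechanism estimate $z$ of $\nabla F(0)$ from all the records. Output a minimizer of $\langle z,\cdot\rangle$ over $\mathcal C$. Smoothness and convexity bound its risk by
$$\frac{M\mu^2}2+2\mu\,\mathbb E\|z-\nabla F(0)\|=O(M\mu^2+L\mu\alpha).$$
This suffices because $R<\Lambda^3$.

In the remaining case we may assume that $M\ge L\alpha/\mu$. Raising $M$ to this value preserves $M\mu\le LR$ and adds at most $L\mu\alpha$ to the target bound.

**One phase:** Let $\theta^*$ minimize $F$ on $\mathcal C$. Put $z^*=\nabla F(\theta^*)$ and $\Delta(x)=F(x)-F(\theta^*)$. Smoothness, convexity and the optimality of $\theta^*$ give
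$$\|\nabla F(x)-z^*\|^2\le2M\Delta(x)\qquad\text{for }x\in\mathcal C.\tag{9}$$

A phase starts from a public point $x\in\mathcal C$. It averages the clipped gradients of $N$ new records at $x$, adds noise $\mathcal N(0,\frac{L^2}{2\rho N^2}\mathbb I)$, and projects onto the ball of radius $L$. Call the result $z$. By (9), conditionally on $x$,
$$\mathbb E\|z-z^*\|^2\le2M\Delta(x)+V,\qquad V=\frac{L^2}N+\frac{pL^2}{2\rho N^2}=\widetilde O(L^2\alpha^2).\tag{10}$$

Define
$$\psi(u)=\max_{\|g\|\le2L}\Big\{\langle g,u\rangle-\frac{\|g\|^2}{12M}\Big\},\qquad r(\theta)=\min_{x'\in\mathcal C}\big\{\langle z,x'-\theta\rangle+\psi(x'-\theta)\big\}.$$
The function $r$ is the infimal convolution of the indicator of $\mathcal C$ with a convex, $3L$-Lipschitz, $6M$-smooth function. It inherits these three properties. Also $r(\theta^*)\le0$.

Run Algorithm 2 on new records with the losses $\ell+r$ and the constants $4L$ and $7M$. Let $\theta$ be its output. We have $\kappa\ge R/(2\Lambda^3)$, and so $M\mu/(L\kappa)\le2\Lambda^3$. Theorem 5.2 gives
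$$\mathbb E[F(\theta)+r(\theta)]-F(\theta^*)\le E,\qquad E=\widetilde O\left(\frac{M\mu^2}{R^2}+L\mu\alpha\right).$$

The phase returns a point $x'\in\mathcal C$ that attains the minimum in $r(\theta)$. Since $\|\nabla F(x')-z\|\le2L$, convexity and the definition of $\psi$ give
$$F(x')\le F(\theta)+\langle\nabla F(x'),x'-\theta\rangle\le F(\theta)+r(\theta)+\frac{\|\nabla F(x')-z\|^2}{12M}.$$
By (9), the last numerator is at most $4M\Delta(x')+2\|z-z^*\|^2$. Taking expectations, using (10) and rearranging, we get
$$\mathbb E\Delta(x')\le\frac12\,\mathbb E\Delta(x)+\frac32E+\frac V{4M}.$$

**All phases:** Run $\Lambda$ phases from $x=0$, where $\Delta(0)\le L\mu$. The final expected risk is at most
$$\frac{L\mu}n+3E+\frac V{2M}=\widetilde O\left(\frac{M\mu^2}{R^2}+L\mu\alpha\right).$$
Each phase uses at most $2N\Lambda$ records and $\kappa\Lambda^2$ rounds, so both budgets are met. Each record enters either one gradient estimate or one run of Algorithm 2. Its privacy cost is at most $\rho$ in both cases. ∎

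### D.4 Proof of Proposition 5.3

Let $k=R+1$, and draw uniformly random orthonormal vectors $u_1,\dots,u_k$. Put
$$x_i=\langle u_i,\theta\rangle,\qquad x_0=\frac{\mu}{\sqrt k},\qquad b=\frac{x_0}{4k},\qquad \gamma=\min\Big\{\frac M2,\frac{kL}\mu\Big\}.$$
Let $\phi$ be the even convex function with $\phi(0)=0$ and $\phi'(x)=\min\{(x-b)_+,b\}$ for $x\ge0$. The record $d$ is uniform on $\{0,1\}$, and
$$\ell(\theta;d)=\gamma\sum_{i\in[k],\ i\equiv d\ (\mathrm{mod}\ 2)}\phi(x_{i-1}-x_i).$$
The terms of each loss involve disjoint coordinates. So each loss is convex and $2\gamma$-smooth, with Lipschitz constant at most $\gamma b\sqrt k\le L$.

The risk is zero at $x_0\sum_iu_i\in\mathcal C$. If $|x_k|<b/2$, Jensen's inequality gives
$$F(\theta)\ge\frac{\gamma k}2\,\phi(3b)=\frac{3\gamma\mu^2}{64k^2}.\tag{11}$$

Suppose that a query has $|x_i|<b/2$ for all $i\ge r$. The terms with index above $r$ then vanish near the query. Deleting them changes neither the value nor the gradient. It also leaves every proximal point unchanged, because the proximal problem separates over the disjoint terms.

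Run the algorithm with these truncated answers in each round $r$, and treat its output as a query in round $k$. The queries of round $r$ depend on the random vectors only through $u_1,\dots,u_{r-1}$. By concentration on the sphere, each such query and each $i\ge r$ satisfy
$$\Pr\big[|x_i|\ge b/2\big]\le2\exp\left(-\frac{p-k}{128\,\Gamma^2k^3}\right).$$
There are at most $k^2Q$ such events. For $C$ large enough, none occurs with probability at least $1/2$. In that case the truncated run equals the true run, and (11) applies to its output. Averaging over $u_1,\dots,u_k$ gives a fixed instance with the claimed risk. ∎
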